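# A SHORT CONVERGENCE PROOF FOR THE INEXACT PROXIMAL DECOMPOSITION METHOD WITH PROXIMAL DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the convergence theorem of Papa Quiroz, Sarmiento and Oliveira [*RAIRO-Oper. Res.* **55** (2021) S873–S884] for their decomposition method for maximal monotone variational inequalities with separable structure. As in their proof, a primal–dual solution must exist, and the induced proximal distances must have finite limits up to the boundary in their second argument. The step sizes stay away from zero and below an explicit threshold, and the errors are summable. The proof rests on one inequality and uses maximality only to close the graph of the operator. It also allows larger steps and shows that the original condition on the inner products of errors and iterates is unnecessary.

**Mathematics Subject Classification.** 90C33.

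## 1. Introduction

Consider a maximal monotone operator $T$ on $\mathbb R^n\times\mathbb R^q$, nonempty open convex sets $C\subset\mathbb R^n$ and $K\subset\mathbb R^q$, matrices $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times q}$, and a vector $b\in\mathbb R^m$. Write
$$u=(x,z),\qquad U=C\times K,\qquad Lu=Ax+Bz,\qquad \Omega=\{u\in\bar U: Lu=b\}.$$
The problem $\mathrm{VI}(T,\Omega)$ asks for $u^*\in\Omega$ and $g^*\in T(u^*)$ with $\langle g^*,c-u^*\rangle\ge0$ for all $c\in\Omega$. We call $(u^*,y^*)\in\bar U\times\mathbb R^m$ a *primal–dual solution* if, for some $g^*\in T(u^*)$,
$$Lu^*=b\qquad\text{and}\qquad\langle g^*+L^Ty^*,\,c-u^*\rangle\ge0\quad\forall c\in\bar U. \tag{1.1}$$
In that case $u^*$ solves $\mathrm{VI}(T,\Omega)$, because the term containing $y^*$ vanishes for $c\in\Omega$.

The predictor–corrector method of Chen and Teboulle [4] was carried over to this problem by Auslender and Teboulle [1], with the logarithmic-quadratic distance. Building on [11], Papa Quiroz, Sarmiento and Oliveira [7] allowed the general proximal distances of [2] and proved global convergence ([7], Thm. 4.6). For convex programs with Euclidean distances and a constant step, short analyses are known: Becker [3] reduces the method to the proximal point algorithm, and Ma [5] to a linearized augmented Lagrangian method. Both reductions rely on a fixed quadratic metric, which is not available in the setting of [7].

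Our purpose is to prove the theorem of [7] more simply. Its hypotheses are recalled in Remarks 2.3, 3.1 and 4.1. We keep the classical Fejér scheme of [1, 4, 7, 9], and shorten it in three places.

- The multiplier steps are handled by one algebraic identity. This replaces two auxiliary minimization problems and the lemma applied to them in [7].
- The errors are absorbed by taking a square root. This replaces the level-set argument, the lemma on perturbed sequences, and one of the two error hypotheses of [7].
- A cluster point is identified by passing to the limit in the graph of $T$ itself. No normal cone operator, theorem on maximality of sums, or Minty-type reformulation is needed.

These devices have precedents. The identity is the one behind the hybrid proximal-extragradient view of such methods (see Solodov [13]). Estimating the distance rather than its square is Rockafellar's treatment of summable errors [9], and a related square-root estimate is Lemma 1 of [12]. The normalization that bounds the operator values is the usual argument for local boundedness of monotone operators (see [8, 10]). Our contribution is to combine them into a convergence proof that invokes no outside result beyond elementary analysis.

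Section 2 lists the properties of the distances, and Section 3 recalls the algorithm. Section 4 contains the whole proof, and Section 5 closes with some comments.

## 2. Basic definitions

An operator $T$ is *monotone* if $\langle g-g',u-u'\rangle\ge0$ whenever $g\in T(u)$ and $g'\in T(u')$. It is *maximal monotone* if, moreover, no pair can be added to its graph without destroying monotonicity. The graph is then closed: a limit of pairs in the graph satisfies the monotonicity inequality against every pair in the graph, and so belongs to it.

**Definition 2.1** ([2, 7]). A *proximal distance* on $C$ is a function $d_0:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ with the following properties for each $a\in C$. The function $d_0(\cdot,a)$ is closed, proper, convex and coercive, vanishes at $a$, and is continuously differentiable on $C$. Its domain lies in $\bar C$, and its subdifferential has domain $C$. Its gradient is denoted by $\nabla_1d_0(\cdot,a)$.

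**Definition 2.2.** Let $d_0$ be a proximal distance on $C$ and let $H_0:\bar C\times C\to[0,+\infty)$. We call $(d_0,H_0)$ *admissible* if:

- **(H1)** $\langle c-v,\nabla_1d_0(v,a)\rangle\le H_0(c,a)-H_0(c,v)$ for all $a,v\in C$ and $c\in\bar C$;
- **(H2)** if $C\ni a^k\to a$, then $H_0(a,a^k)\to0$;
- **(H3)** if $C\ni a^k\to a$ and $c\in\bar C$, then $H_0(c,a^k)$ converges to a real number depending only on $c$ and $a$.

**Remark 2.3.** The pairs used in [7] are those of the class $\mathcal F_+(\bar C)$ that satisfy condition (Iviii) there. They are admissible. Indeed, (H1) is their (Iii)–(Iiii) with a term $-\gamma H_0(v,a)\le0$, $\gamma\in(0,1]$, discarded, (H2) is (Ivii), and (H3) is (Iviii).

We read the limit in (Iviii) as a real number, and the proof in [7] needs the same reading. To reach inequality (4.17) there, a difference $H(c,x^k)-H(c,x^{k+1})$ must tend to zero along a subsequence, which would not follow from two infinite limits. For the logarithmic-quadratic distance, $H_0$ is a multiple of the squared Euclidean distance, so (H2) and (H3) are evident.

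## 3. The proximal decomposition algorithm with proximal distances (PDAPD)

Fix admissible pairs $(d_0,H_0)$ on $C$ and $(d_0',H_0')$ on $K$, and numbers $\mu,\mu'>0$. Put
$$d(x,a)=d_0(x,a)+\tfrac{\mu}{2}\|x-a\|^2,\qquad d'(z,a')=d_0'(z,a')+\tfrac{\mu'}{2}\|z-a'\|^2 .$$

**(PDAPD) Algorithm** ([7]). Choose $u^0=(x^0,z^0)\in U$, $y^0\in\mathbb R^m$ and step sizes $\lambda_k>0$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1.** Set
$$p^{k+1}=y^k+\lambda_k(Lu^k-b). \tag{3.1}$$

**Step 2.** Obtain $u^{k+1}=(x^{k+1},z^{k+1})\in U$, $g^{k+1}\in T(u^{k+1})$ and an error $e^{k+1}\in\mathbb R^n\times\mathbb R^q$ satisfying
$$g^{k+1}+L^Tp^{k+1}+\lambda_k^{-1}\big(\nabla_1d(x^{k+1},x^k),\,\nabla_1d'(z^{k+1},z^k)\big)=e^{k+1}. \tag{3.2}$$

**Step 3.** Set
$$y^{k+1}=y^k+\lambda_k(Lu^{k+1}-b). \tag{3.3}$$

As in [7], we study infinite runs of the algorithm.

**Assumption $\mathcal A$.** A primal–dual solution exists.

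**Remark 3.1.** In [7], solvability of $\mathrm{VI}(T,\Omega)$ is identified with solvability of (1.1), and the convergence proof starts from a solution of (1.1). Assumption $\mathcal A$ is thus their $(\mathcal A_1)$ in the form in which it is used. Remark 4.4 shows that it cannot be weakened.

Two further assumptions are made in [7]: the domain of $T$ meets $U$, and $d,d'$ have open domains. The first holds whenever the iterates exist, since $g^1\in T(u^1)$. We do not need the second.

**Remark 3.2.** Existence of the iterates is a separate matter, which the convergence proof does not use. It follows from standard facts ([10], Chap. 12). The subdifferential of $(x,z)\mapsto d(x,x^k)+d'(z,z^k)$ is maximal monotone and strongly monotone, with open domain $U$. If the domain of $T$ meets $U$, the sum of this subdifferential and $\lambda_kT$ is maximal monotone and strongly monotone, hence onto. So (3.2) is solvable for any prescribed error.

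## 4. Global convergence

**Assumptions $\mathcal B$.**

- $(\mathcal B_1')$ There are real numbers $\eta,\Lambda$ with $0<\eta\le\lambda_k\le\Lambda$ for all $k$, and
$$\theta:=\Lambda^2\big(\|A\|^2/\mu+\|B\|^2/\mu'\big)<1 .$$
- $(\mathcal B_2')$ $\sum_k\|e^k\|<+\infty$.

**Remark 4.1.** Both conditions follow from those of [7]. There $\eta<\lambda_k<\bar c-\eta$, where $\eta>0$ and $\bar c$ is the real number
$$\bar c=\min\Big\{\frac{\sqrt{\gamma\mu}}{2\|A\|},\frac{\sqrt{\gamma'\mu'}}{2\|B\|}\Big\},\qquad\gamma,\gamma'\in(0,1].$$
Taking $\Lambda=\bar c$ gives $\theta\le(\gamma+\gamma')/4\le1/2$. The error hypothesis of [7] consists of $(\mathcal B_2')$ together with conditions on $\sum_k\langle x^k,e_1^k\rangle$ and $\sum_k\langle z^k,e_2^k\rangle$, where $e^k=(e_1^k,e_2^k)$.

Let $\|u\|_\mu^2=\mu\|x\|^2+\mu'\|z\|^2$. For $c=(c_1,c_2)\in\bar U$ and $u=(x,z)\in U$, define
$$\mathcal H(c,u)=H_0(c_1,x)+H_0'(c_2,z)+\tfrac12\|c-u\|_\mu^2 .$$
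Then $\mathcal H(c,u)\ge\frac12\|c-u\|_\mu^2$, and $\mathcal H$ inherits (H2) and (H3). Abbreviate
$$s^k=g^{k+1}+L^Tp^{k+1}-e^{k+1}.$$
Take the inner product of (3.2) with $\lambda_k(c-u^{k+1})$. In each block, apply (H1) and the identity $2\langle c-v,v-a\rangle=\|c-a\|^2-\|c-v\|^2-\|v-a\|^2$. This gives the inequality on which the proof rests:
$$\lambda_k\langle s^k,u^{k+1}-c\rangle\le\mathcal H(c,u^k)-\mathcal H(c,u^{k+1})-\tfrac12\|u^{k+1}-u^k\|_\mu^2\qquad\forall c\in\bar U. \tag{4.1}$$

**Proposition 4.2.** *Assume $(\mathcal B_1')$ and $(\mathcal B_2')$. For any primal–dual solution $(u^*,y^*)$, the sequence*
$$r_k=\big(\mathcal H(u^*,u^k)+\tfrac12\|y^k-y^*\|^2\big)^{1/2}$$
*converges. Moreover, $u^{k+1}-u^k\to0$ and $p^{k+1}-y^k\to0$.*

*Proof.* Monotonicity and (1.1) give $\langle g^{k+1}+L^Ty^*,u^{k+1}-u^*\rangle\ge0$. By (3.3), $\lambda_kL(u^{k+1}-u^*)=y^{k+1}-y^k$. Hence
$$\lambda_k\langle s^k,u^{k+1}-u^*\rangle\ge\langle p^{k+1}-y^*,\,y^{k+1}-y^k\rangle-\lambda_k\langle e^{k+1},u^{k+1}-u^*\rangle. \tag{4.2}$$
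Expanding the squares shows that
$$2\langle p^{k+1}-y^*,y^{k+1}-y^k\rangle=\|y^{k+1}-y^*\|^2-\|y^k-y^*\|^2+\|p^{k+1}-y^k\|^2-\|y^{k+1}-p^{k+1}\|^2 .$$
By (3.1), (3.3) and the Cauchy–Schwarz inequality,
$$\|y^{k+1}-p^{k+1}\|^2=\lambda_k^2\|L(u^{k+1}-u^k)\|^2\le\theta\|u^{k+1}-u^k\|_\mu^2 .$$
Substituting these into (4.2), and using (4.1) with $c=u^*$, we find
$$r_{k+1}^2+\delta_k\le r_k^2+\lambda_k\langle e^{k+1},u^{k+1}-u^*\rangle, \tag{4.3}$$
where
$$\delta_k=\tfrac{1-\theta}{2}\|u^{k+1}-u^k\|_\mu^2+\tfrac12\|p^{k+1}-y^k\|^2 .$$

Put $R_k=(r_{k+1}^2+\delta_k)^{1/2}$. Since $\frac12\|u^{k+1}-u^*\|_\mu^2\le R_k^2$, the error term in (4.3) is at most $\varepsilon_kR_k$, where the numbers $\varepsilon_k=\Lambda\sqrt{2/\min\{\mu,\mu'\}}\,\|e^{k+1}\|$ are summable. Thus $R_k(R_k-\varepsilon_k)\le r_k^2$, and therefore
$$r_{k+1}\le R_k\le r_k+\varepsilon_k . \tag{4.4}$$
So $r_k+\sum_{j\ge k}\varepsilon_j$ is nonnegative and nonincreasing, and $r_k$ converges. By (4.4), $R_k$ has the same limit. Hence $\delta_k=R_k^2-r_{k+1}^2\to0$. □

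**Theorem 4.3.** *Let $T$ be maximal monotone, let $(d_0,H_0)$ and $(d_0',H_0')$ be admissible, and assume $\mathcal A$, $(\mathcal B_1')$ and $(\mathcal B_2')$. Then every sequence $(x^k,z^k,y^k)$ generated by PDAPD converges to a primal–dual solution $(\bar x,\bar z,\bar y)$. In particular, $(\bar x,\bar z)$ solves $\mathrm{VI}(T,\Omega)$.*

*Proof.* By Proposition 4.2, $(u^k,y^k)$ is bounded. Choose a subsequence $k\in J$ along which it converges, say to $(\bar u,\bar y)\in\bar U\times\mathbb R^m$. Along $J$ we also have $u^{k+1}\to\bar u$ and $p^{k+1}\to\bar y$. Since $\lambda_k\ge\eta$, (3.1) gives $L\bar u=b$. By (H3), the right side of (4.1) tends to zero along $J$, so
$$\limsup_{k\in J}\,\langle s^k,u^{k+1}-c\rangle\le0\qquad\forall c\in\bar U. \tag{4.5}$$

We claim that $\{g^{k+1}\}_{k\in J}$ is bounded. Otherwise, along a further subsequence, $\|g^{k+1}\|\to\infty$ and $g^{k+1}/\|g^{k+1}\|$ tends to a unit vector $v$, as does $s^k/\|g^{k+1}\|$. Dividing (4.5) and the monotonicity inequality $\langle g^{k+1}-g^1,u^{k+1}-u^1\rangle\ge0$ by $\|g^{k+1}\|$ gives, in the limit,
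$$\langle v,\bar u-c\rangle\le0\le\langle v,\bar u-u^1\rangle\qquad\forall c\in\bar U.$$
Since $U$ is open, we may take $c=u^1-tv$ with a small $t>0$. This yields $t\le0$, a contradiction.

Shrinking $J$, we may therefore suppose that $g^{k+1}\to\bar g$ along $J$. The graph of $T$ is closed, so $\bar g\in T(\bar u)$. Now (4.5) reads $\langle\bar g+L^T\bar y,\bar u-c\rangle\le0$ for all $c\in\bar U$. Thus $(\bar u,\bar y)$ is a primal–dual solution.

Finally, apply Proposition 4.2 with $(u^*,y^*)=(\bar u,\bar y)$. The sequence $r_k$ converges, and by (H2) it tends to zero along $J$. Hence
$$\tfrac12\|u^k-\bar u\|_\mu^2+\tfrac12\|y^k-\bar y\|^2\le r_k^2\to0 .$$
□

By Remarks 2.3, 3.1 and 4.1, Theorem 4.3 contains Theorem 4.6 of [7].

**Remark 4.4.** Under the remaining hypotheses, Assumption $\mathcal A$ is necessary for convergence. If $(u^k,y^k)$ converges, then $u^{k+1}-u^k\to0$. Also $Lu^k\to b$ by (3.3), so $p^{k+1}-y^k\to0$ by (3.1). The first three paragraphs of the proof then show that the limit satisfies (1.1).

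## 5. Concluding remarks

- The proof uses (4.1) twice. With $c$ a solution, it controls the iterates. With $c$ arbitrary, it identifies a cluster point.
- The hypotheses of [7] that go unused include the conditions on the inner products of errors and iterates, the positivity of $\gamma$ and $\gamma'$, the openness of the domains of $d$ and $d'$, and properties (Iiv) and (Ivi) of the induced distances.
- For $\mu=\mu'=1$ and $B=-I$, condition $(\mathcal B_1')$ reads $\Lambda<(\|A\|^2+1)^{-1/2}$. This is the bound obtained in [3] in the Euclidean case. Ma [5] obtains a larger one for Euclidean convex programs.
- Condition (H3) enters only in (4.5). We make no convergence claim for induced distances that tend to $+\infty$ at the boundary, such as the Kullback–Leibler divergence, which the proof in [7] does not reach either. Orabona [6] overcomes that difficulty for a different algorithm, on smooth convex–concave problems over simplices.
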